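# THE POPULATION RISK OF DEEP RELU NETWORKS IS LINEAR IN THE LEARNING RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large constant learning rate $\eta$ lets gradient descent fit separable data faster. We determine the statistical cost of this speedup. For deep ReLU networks with logistic loss, $n$ samples and neural tangent kernel margin $\gamma$, the best known bound on the statistical error scales as $\eta^2/(\gamma^2n)$. We prove that the worst-case order is $\eta/(\gamma^2n)$, up to logarithmic factors. Generalization therefore persists up to $\eta\approx\gamma^2n$, the square of the previous limit. The upper bound needs only the width already used for optimization, and has no factor depending on depth or input dimension. It follows from an inequality that controls risk by the total weight of the gradient updates, with no stability requirement. The matching lower bound holds at every fixed depth, for both logistic risk and classification error. It shows that the learning rate giving $1/T^2$ training loss after $T$ steps does not admit a fast population risk rate, which answers an open question. A short warmup to the same learning rate restores the optimal statistical rate and keeps the acceleration.

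## 1 INTRODUCTION

On separable data, gradient descent (GD) with logistic loss tolerates learning rates far above the stability threshold. Wu et al. (2024) showed for linear and two-layer models that $\eta=\Theta(\gamma^2T)$ gives training loss $\widetilde{\mathcal O}(1/(\gamma^4T^2))$. Anonymous (2027) extended this acceleration to deep ReLU networks and added population risk bounds valid for every $\eta$.

Those risk bounds contain the term $\eta^2/(\gamma^2n)$. They give a fast rate for $\eta=\Theta(1)$ but are vacuous beyond $\eta\approx\gamma\sqrt n$, whereas the accelerated choice has $\eta\gtrsim n$. That paper leaves three statistical questions open: whether the accelerated choice admits a fast rate, what the matching lower bounds are, and how the learning rate and budget should be chosen.

Neither standard method settles these questions. Stability arguments require nearly nonexpansive updates, and hence a small learning rate. Norm-based bounds pay for the squared radius of the trajectory, and the first step alone can have length of order $\eta$. We therefore ask:

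> *What is the worst-case population risk of GD on deep ReLU networks, as a function of the learning rate?*

We answer this question up to logarithmic factors, in the model of Anonymous (2027).

1. **A risk bound linear in the update mass.** If a network near initialization is reached by adding sample gradients of total weight $A$, its statistical error is $\widetilde{\mathcal O}(A/n)$ (Theorem 1). For GD this gives $\widetilde{\mathcal O}((1+\eta)/(\gamma^2n))$ at every learning rate (Theorem 2).
2. **A matching lower bound.** For $\log(nT)\lesssim\eta\lesssim\gamma^2n$, the worst-case risk averaged over iterates is $\widetilde\Theta\big(\frac{\eta}{\gamma^2}(\frac1T+\frac1n)\big)$. Once training has stabilized, the worst-case risk and classification error of the last iterate are both $\widetilde\Theta(\eta/(\gamma^2n))$ (Theorem 3).
3. **A statistical benefit of warmup.** With the accelerated learning rate, classification error can be $\Omega(1/\log n)$. On the same problem, $\mathcal O(\log^2n)$ warmup steps reduce it to $\widetilde{\mathcal O}(1/n)$ (Corollary 1 and Theorem 4).

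## 2 RELATED WORK

**Optimization with large learning rates.** Tyurin (2025) relates large-step GD to the batch perceptron. Crawshaw & Liu (2026), Gong & Li (2026) and Wen et al. (2026) sharpen the analysis of its unstable phase. Loss-dependent and increasing learning rates are studied by Nacson et al. (2019), Axiotis & Sviridenko (2023) and Kale et al. (2026). Our warmup rule is a capped version of this known idea. These results concern optimization.

**Generalization of gradient methods.** For small learning rates on separable data, Shamir (2021) and Schliserman & Koren (2023) obtain essentially tight rates for linear models, and Li et al. (2026) treat deep ReLU networks. Stability analyses give bounds proportional to the sum of the learning rates, possibly weighted by training losses, divided by $n$ (Hardt et al., 2016; Lei & Ying, 2020; Taheri & Thrampoulidis, 2024). Theorem 1 has this form without their learning rate restriction. Amir et al. (2022) avoid stability for generalized linear problems by recentering a Euclidean ball, whose radius still scales with $\eta$. Wu et al. (2024) bound the risk of large-step one-pass SGD, using the freshness of each sample.

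Table 1: Statistical error of GD on deep ReLU networks. Logarithms are omitted, and $R\approx(1+\eta)/\gamma$.

| Work | Learning rate | Width | Statistical error |
|---|---|---|---|
| Li et al. (2026) | $\eta\le4/(5L)$ | $n^3L^{16}d/\gamma^8$ | $\frac{L^6}{\gamma^2n}$ |
| Anonymous (2027) | any | $L^{13}R^8+L^{11}(d+n^3L^2)R^2$ | $\frac{1+\eta^2}{\gamma^2n}+\frac{L^2(1+\eta)}{\gamma n}$ |
| Theorem 2 | any | $L^{13}R^8$ | $\frac{1+\eta}{\gamma^2n}$ |
| Theorem 3 (fixed $L$) | $1\lesssim\eta\lesssim\gamma^2n$ | sufficiently large | at least $\frac{\eta}{\gamma^2n}$ |

**Covering arguments.** We combine Maurey's sampling lemma (Pisier, 1981) with a mistake-driven covering argument in the style of Zhang (2002). In operator terms, this multiplies two classical entropy estimates (see Carl, 1985). Related factorizations for kernel expansions appear in Smola et al. (2000). Symmetrization for sample-dependent classes is also known (Herbrich & Williamson, 2002). To our knowledge, these tools have not been used to analyze GD beyond its stability threshold.

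## 3 PRELIMINARIES AND PROBLEM SETTING

**Notation.** The norm $\|\cdot\|$ is Euclidean, or Frobenius over all layers. The symbol $\lesssim$ hides absolute constants. Tildes hide logarithms of $n,T,\eta,1/\gamma,1/\delta$. Constants in lower bounds may depend on the depth.

**Setup.** The network has $L\ge2$ trainable hidden layers of width $m$ and a fixed output vector $\mathbf a$:
$$f_W(x)=\mathbf a^\top h^L(x),\qquad h^l(x)=\sqrt{2/m}\,\sigma(W^lh^{l-1}(x)),\qquad h^0(x)=x .$$
Here $\sigma$ is the ReLU, with $\sigma'(0)=1$. Write $\mathcal B_R=\{W:\|W-W(0)\|\le R\}$.

The sample $S=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, is drawn i.i.d. from a distribution on $\mathbb S^{d-1}\times\{\pm1\}$. Let $\ell(z)=\log(1+e^{-z})$ and $\psi(z)=|\ell'(z)|=1/(1+e^z)$. Define
$$\mathcal L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal P_S(W)=\frac1n\sum_i\psi(y_if_W(x_i)),$$
$$\mathcal L(W)=\mathbb E\,\ell(yf_W(x)),\qquad \operatorname{err}(W)=\mathbb P(yf_W(x)\le0).$$
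We use $\ell''\le\psi\le\ell$. We also use that shifting the argument by $s$ changes $\ell$ or $\psi$ by a factor of at most $e^{|s|}$.

**Algorithm.** Except in Section 4.4, we run $T\ge2$ steps of
$$W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t)).\tag{1}$$

## 4 MAIN THEORETICAL RESULTS

### 4.1 Assumptions

The assumptions are those of Anonymous (2027).

**Assumption 1 (Symmetric initialization).** The width is even, $\mathbf a\in\{\pm1\}^m$, and $\mathbf a_{k+m/2}=-\mathbf a_k$. Row $k+m/2$ of $W^L(0)$ copies row $k$. All other entries of $W(0)$ are independent standard Gaussians, independent of $S$.

**Assumption 2 (NTK separability).** For a fixed $\gamma\in(0,1]$, some $W_*$ with $\|W_*\|=1$ satisfies $y_i\langle W_*,\nabla f_{W(0)}(x_i)\rangle\ge\gamma$ for all $i$.

Assumption 1 is in force throughout. For a radius $R\ge1$ and $\delta\in(0,1)$, our only width condition is the one used there for optimization:
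$$m\ge C_0L^{13}(\log m)^4\log(nL/\delta)R^8,\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. Probabilities are over $S$ and $W(0)$.

### 4.2 Population Risk

**Definition 1 (Update mass).** A point $W\in\mathcal B_R$ has *mass at most $A$* if $W-W(0)$ is a finite sum $\sum_q\alpha_q\nabla f_{V_q}(x_{i_q})$ with $V_q\in\mathcal B_R$, training inputs $x_{i_q}$, and $\sum_q|\alpha_q|\le A$.

The coefficients may depend on the data in any way. The definition therefore covers schedules, minibatches and momentum.

**Theorem 1 (Risk is linear in the update mass).** *Fix $R\ge1$ and $1\le A\le2R^2$, and assume (2). With probability at least $1-\delta$, every $W\in\mathcal B_R$ of mass at most $A$ satisfies*
$$\mathcal L(W)\lesssim\mathcal L_S(W)+\frac{A\,(\log n\log(2A)+\log(2/\delta))}{n},\tag{3}$$
$$\operatorname{err}(W)\lesssim\mathcal P_S(W)+\frac{A\log n+\log(2/\delta)}{n}.\tag{4}$$

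For GD, the mass is at most $\eta\sum_t\mathcal P_S(W(t))$. Let $\theta=2\log(1+2\eta T)/\gamma$, and take the radius and transition time of Anonymous (2027):
$$R=\max\Big\{2\theta+\tfrac{2\eta}{\gamma}\big(\sqrt2+\tfrac\gamma2\big)^2+1,\ \tfrac{\sqrt2}\gamma\Big\},\qquad
\tau=\Big\lceil\tfrac{4R}{\gamma\eta}\max\Big\{4e^2\eta\big(\sqrt2+\tfrac{5\gamma}8\big)^2,\tfrac n{\log2}\Big\}\Big\rceil.\tag{5}$$
When $\eta\ge1+\log(1+\eta T)$, we have $\tau\lesssim\max\{\eta,n\}/\gamma^2$.

**Theorem 2 (Arbitrary constant learning rates).** *Fix $\eta>0$ and assume (2) with the radius in (5). With probability at least $1-\delta$, whenever Assumption 2 holds, all iterates $W(0),\dots,W(T)$ satisfy (3) and (4) with*
$$A=\frac{2R}\gamma\lesssim\frac{1+\eta+\log(1+\eta T)}{\gamma^2}.$$
*On the same event:*

1. ***Average population risk.***
$$\frac1T\sum_{t<T}\mathcal L(W(t))=\widetilde{\mathcal O}\Big(\frac{\eta+\eta^{-1}}{\gamma^2T}+\frac{1+\eta}{\gamma^2n}\Big).$$
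2. ***Last iterate.*** *If $T\ge2\tau$, then*
$$\mathcal L_S(W(T))\le\frac{64}{\gamma^2\eta T},\qquad \mathcal L(W(T))=\widetilde{\mathcal O}\Big(\frac{1+\eta}{\gamma^2n}\Big).$$

### 4.3 Matching Lower Bound

**Theorem 3 (The linear dependence is necessary).** *For every $L\ge2$ there are $c,C>0$, and for every $\Lambda\ge1$ there is $n_0=n_0(L,\Lambda)$, with the following property. Suppose*
$$\gamma\le c,\qquad n\ge\max\{n_0,\gamma^{-4}\},\qquad T\ge\gamma^{-2},\qquad C\log(nT)\le\eta\le\Lambda\gamma^2n .$$
*Then there are a dimension $d$ and a distribution such that, for all sufficiently large even $m$, with probability at least $0.9$, Assumption 2 holds and:*

1. ***Average population risk.***
$$\frac1T\sum_{t<T}\mathcal L(W(t))\ge\frac{c\,\eta}{\gamma^2}\Big(\frac1T+\frac1n\Big).$$
2. ***Every late iterate.*** *For all $t$ with $n\le t\le T$,*
$$\mathcal L(W(t))\ge\frac{c\,\eta}{\gamma^2n},\qquad \operatorname{err}(W(t))\ge\frac{c\,\eta}{\gamma^2n\log(nT)}.$$

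**Corollary 1 (Optimization against generalization).** *Fix $L$ and $\gamma\le c$. Let $n\to\infty$ with $T\asymp n$, $T\ge2\tau$ and sufficiently large width.*

1. *For $\eta=n^a$ with $0<a<1$, the final training loss is $\mathcal O(T^{-1-a})$. At fixed confidence, the worst-case final risk and classification error are $\widetilde\Theta(n^{a-1})$.*
2. *For the accelerated choice $\eta=\Theta(\gamma^2T)$, the final training loss is $\mathcal O(T^{-2})$. On some distribution, the final risk is $\Omega(1)$ and the classification error is $\Omega(1/\log n)$.*

Thus every training exponent below $2$ is compatible with vanishing risk. The earlier bound allowed only exponents below $3/2$.

**Remark 1 (Other learning rates).** Let $b=\kappa(0)\in(0,1)$, where $\kappa$ is the limiting kernel in Lemma 4.

For small $\eta$, note that any labeling of $k$ orthonormal inputs has limiting margin at least $\sqrt{(1-b)/k}$. The classical $\Omega(k/n)$ bound of Ehrenfeucht et al. (1989) therefore gives worst-case error $\Omega(1/(\gamma^2n))$ for every algorithm, when $\gamma$ is small and $n\ge\gamma^{-2}$.

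For very large $\eta$, take two orthogonal inputs with opposite labels, one of probability $1/(20n)$. With probability at least $0.95$ the rare input is unseen, and then its limiting margin is at most $-b\eta/2$ at all $t\ge1$. The risk is thus $\Omega(\eta/n)$. Since the accelerated choice has $\eta\gtrsim n$, no budget gives it a vanishing worst-case risk.

### 4.4 Warmup

Replace $\eta$ in (1) by
$$\eta_t=\min\Big\{\eta,\ \frac1{32\,\mathcal L_S(W(t))}\Big\}.\tag{6}$$

**Theorem 4 (Warmup removes the statistical cost).** *Let $\eta\ge1$ and $R_{\rm w}=2\theta+1=\widetilde{\mathcal O}(1/\gamma)$. Assume $T\ge64R_{\rm w}^2$, and assume (2) with radius $R_{\rm w}$. With probability at least $1-\delta$, whenever Assumption 2 holds, $\eta_t$ is nondecreasing and equals $\eta$ after at most $32R_{\rm w}^2$ steps. Moreover,*
$$\mathcal L_S(W(T))\le\frac{2R_{\rm w}^2}{\eta T},\qquad\mathcal L(W(T))=\widetilde{\mathcal O}\Big(\frac1{\gamma^2\eta T}+\frac1{\gamma^2n}\Big).$$

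With $\eta=\Theta(\gamma^2T)$, the training loss is $\widetilde{\mathcal O}(1/(\gamma^4T^2))$. On the distribution in Corollary 1(2), warmup changes the classification error from $\Omega(1/\log n)$ to $\widetilde{\mathcal O}(1/n)$, with the same network, target learning rate and budget.

### 4.5 Proof Technique

**Upper bound.** Up to a small remainder, the GD displacement is a combination of training features with total weight $A$. Its norm can be of order $A$, which suggests complexity $A^2$. We describe it more economically in two stages.

Sampling $k$ features approximates the displacement to squared distance $A^2/k$. Starting there, $A^2/k$ perceptron corrections reproduce every prediction on a double sample to constant accuracy. Taking $k=A$ gives a description by $\mathcal O(A)$ indices. Repeating this at coarser accuracies controls large negative margins, so the range of the loss does not multiply the complexity.

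**Lower bound.** We use two frequent groups and two rare groups. The frequent groups drive a period-three oscillation for about $1/\gamma^2$ steps. This leaves the outputs on the rare groups in the wrong order, by an amount of order $\eta$.

Repairing the order takes mass of order $\eta/\gamma^2$. During the repair, the rarest group pushes gently enough to hold the training margin of the other rare group at $\mathcal O(\log(nT))$. That group has about $\eta/(\gamma^2\log(nT))$ examples. Each one receives enough weight that its contribution to its own output exceeds its margin. Fresh examples lack this contribution and are misclassified.

## 5 CONCLUSION AND FUTURE DIRECTIONS

For wide deep ReLU networks under NTK separability, the worst-case statistical error is linear in a large constant learning rate. Up to logarithms, $\eta=\Theta(1)$ with $T\asymp n$ is statistically optimal, and multiplying $\eta$ by a factor multiplies the worst-case risk by that factor. Warmup avoids this cost.

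Our lower bound uses high-dimensional inputs, $n\ge\gamma^{-4}$, depth-dependent constants and an unquantified large width. It remains to relax these conditions, to close the logarithmic gaps, and to find the smallest width at which Theorem 1 holds. The paper is theoretical and reports no experiments.

## A AUXILIARY RESULTS

We import two results from Anonymous (2027). Under Assumption 1, $f_{W(0)}\equiv0$, and the initial gradient vanishes outside layer $L$.

**Lemma 1 (Lemmas 7–9 of Anonymous, 2027).** *Fix $x\in\mathbb S^{d-1}$, $R\ge1$ and $\delta'\in(0,1)$. Suppose $m\gtrsim L^{10}(\log m)^4R^2\log(2L/\delta')$. With probability at least $1-\delta'$, for all $W,W'\in\mathcal B_R$,*
$$\begin{gathered}\|\nabla f_{W(0)}(x)\|\le\sqrt2,\qquad\|\nabla f_W(x)-\nabla f_{W(0)}(x)\|\le E,\\ |f_{W'}(x)-f_W(x)-\langle\nabla f_W(x),W'-W\rangle|\le E\|W'-W\|,\end{gathered}\tag{7}$$
*where $E\lesssim L^{13/6}(\log m)^{2/3}R^{1/3}m^{-1/6}$.*

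**Lemma 2 (Theorem 1 and Lemma 12 of Anonymous, 2027).** *Assume (2) with the radius in (5). With probability at least $1-\delta$, whenever Assumption 2 holds, the iterates of (1) stay in $\mathcal B_R$ and*
$$\eta\sum_{t<T}\mathcal P_S(W(t))\le\frac{2R}\gamma,\qquad\frac1T\sum_{t<T}\mathcal L_S(W(t))\le\frac{R^2}{\eta T}.$$
*If $T\ge2\tau$, then also $\mathcal L_S(W(T))\le\min\{64/(\gamma^2\eta T),(\log2)/n\}$.*

Call an input *regular* if (7) holds with $E=1/(8R)$. The set of regular inputs depends on $W(0)$ but not on $S$.

**Lemma 3 (Irregular inputs are negligible).** *Assume (2), and let $B(x)=1+\sup_{W\in\mathcal B_R}|f_W(x)|$. With probability at least $1-\delta/2$, all training inputs are regular and $\mathbb E_x[B(x)\mathbb I\{x\text{ irregular}\}]\le1/n$.*

*Proof.* For $W\in\mathcal B_R$,
$$|f_W(x)|\le\sqrt m\,(2/m)^{L/2}\big(\|W^1(0)x\|+R\big)\prod_{l=2}^L\big(\|W^l(0)\|_{\rm op}+R\big).$$
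The layers are independent, and each random factor has second moment $\mathcal O(m)$ because $R\le\sqrt m$. Hence $\mathbb E_{W(0)}B(x)^2\le mC_1^L$ for an absolute $C_1\ge1$. Set $\delta'=\delta^2/(16n^2mC_1^L)$, so that $\log(2L/\delta')\lesssim L+\log m+\log(n/\delta)$.

Let $Q=m/(L^{10}(\log m)^4R^2)$. Condition (2) gives $Q\ge C_0L^3\log(nL/\delta)$. Since $L^{10}R^2\le(L^{13}R^8)^{10/13}$, it also gives
$$Q\ge C_0^{10/13}(m/\log^4m)^{3/13}\gtrsim C_0^{10/13}\log m .$$
For large $C_0$, Lemma 1 therefore applies with this $\delta'$, and (2) makes its $E$ at most $1/(8R)$. Each fixed input is thus irregular with probability at most $\delta'$.

The first claim fails with probability at most $n\delta'\le\delta/4$. By Cauchy–Schwarz, $\mathbb E_{W(0)}[B(x)\mathbb I\{x\text{ irregular}\}]\le\delta/(4n)$ for each $x$. Fubini's theorem and Markov's inequality show that the second claim fails with probability at most $\delta/4$. □

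Recall the arc-cosine kernels of Cho & Saul (2009):
$$\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad\kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi .$$
For standard Gaussians $G,G'$ with correlation $u$, these equal $2\mathbb E\sigma'(G)\sigma'(G')$ and $2\mathbb E\sigma(G)\sigma(G')$. Let $\varrho$ be the $(L-1)$-fold composition of $\kappa_1$, and put $\kappa(u)=\varrho(u)\kappa_0(\varrho(u))$.

The function $\kappa_1$ maps $(-1,1)$ into $(0,1)$ and has derivative $\kappa_0>0$ there. Hence $\kappa$ is smooth near zero, with
$$b:=\kappa(0)\in(0,1),\qquad\kappa'(0)>0,\qquad\kappa(1)=1 .$$

**Lemma 4 (Infinite-width limit).** *Fix $\eta$, $T$, a finite set of inputs and a sample from that set. As $m\to\infty$, on this set,*
$$\langle\nabla f_{W(0)}(x),\nabla f_{W(0)}(x')\rangle\to\kappa(\langle x,x'\rangle)\qquad\text{and}\qquad f_{W(t)}(x)\to F_t(x)\quad(t\le T)$$
*in probability. Here $F_0=0$ and*
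$$F_{t+1}(x)=F_t(x)+\frac\eta n\sum_i\psi(y_iF_t(x_i))\,y_i\,\kappa(\langle x,x_i\rangle).\tag{8}$$

*Proof.* The gradient inner product equals $\langle h^{L-1}(x),h^{L-1}(x')\rangle$ times $2/m$ times the number of last-layer neurons active on both inputs. The conditional law of large numbers, applied layer by layer, gives the first limit.

Apply Lemma 1 with radius $1+2\eta T$. With probability tending to one, (7) holds on the finite set with $E\to0$. By induction each step has length at most $2\eta$, so the iterates stay in this ball, and
$$f_{W(t+1)}(x)-f_{W(t)}(x)=\frac\eta n\sum_i\psi(y_if_{W(t)}(x_i))y_i\langle\nabla f_{W(0)}(x),\nabla f_{W(0)}(x_i)\rangle+\mathcal O(\eta E).$$
Continuity of $\psi$ and induction on $t$ give the second limit. □

## B MAIN LEMMAS

### B.1 Generalization from Update Mass

For vectors $z_1,\dots,z_N$ in a Euclidean unit ball and $A\ge1$, define
$$\mathcal H_A(z_1,\dots,z_N)=\Big\{\sum_i\alpha_iz_i+v:\ \sum_i|\alpha_i|\le A,\ \|v\|^2\le A\Big\}.$$

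**Lemma 5 (Two-stage covering).** *For $1\le\varepsilon\le A$, there is a set $\mathcal C$ of at most $(2N+1)^{6A/\varepsilon}$ vectors such that every $w\in\mathcal H_A$ has some $u\in\mathcal C$ with $\max_i|\langle w-u,z_i\rangle|\le\varepsilon$. The set $\mathcal C$ does not depend on the order of the $z_i$.*

*Proof.* Let $Z=\{0,\pm z_1,\dots,\pm z_N\}$ and $k=\lceil A/\varepsilon\rceil\le2A/\varepsilon$. Write $w=A\,\mathbb E\zeta+v$, where $\zeta$ is a random element of $Z$. For independent copies $\zeta_1,\dots,\zeta_k$, the vector $u_0=\frac Ak\sum_j\zeta_j$ satisfies
$$\mathbb E\|A\,\mathbb E\zeta-u_0\|^2\le A^2/k\le A\varepsilon .$$
Some realization therefore has $\|w-u_0\|^2\le2A\varepsilon+2A\le4A\varepsilon$.

Start from $u=u_0$. While some $\zeta\in Z$ has $\langle w-u,\zeta\rangle>\varepsilon$, replace $u$ by $u+\varepsilon\zeta$. Each replacement lowers $\|w-u\|^2$ by more than $\varepsilon^2$, so there are at most $\lfloor4A/\varepsilon\rfloor$ of them. After padding with zeros, the final $u$ is specified by $k+\lfloor4A/\varepsilon\rfloor\le6A/\varepsilon$ elements of $Z$. Let $\mathcal C$ consist of all vectors of this form. □

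**Lemma 6 (Margins and logistic risk).** *Let $z,z_1,\dots,z_n$ be i.i.d. in a Euclidean unit ball. Let $G_w(s)=\mathbb P(\langle w,z\rangle\le s)$, and let $\widehat G_w$ be its empirical version. With probability at least $1-\delta$, for all $w\in\mathcal H_A(z_1,\dots,z_n)$, all $s\in\mathbb R$ and all powers of two $\varepsilon\in[1,A]$,*
$$G_w(s)\le4\widehat G_w(s+2\varepsilon)+C_2\frac{(A/\varepsilon)\log n+\log(2/\delta)}n,\tag{9}$$
*where $C_2$ is absolute. On the same event, for all such $w$,*
$$\mathbb E\,\ell(\langle w,z\rangle)\lesssim\frac1n\sum_i\ell(\langle w,z_i\rangle)+\frac{A(\log n\log(2A)+\log(2/\delta))}n .\tag{10}$$

*Proof.* Fix $\varepsilon$ and set
$$N_\varepsilon=(2n+1)(4n+1)^{6A/\varepsilon},\qquad\delta_\varepsilon=\frac{\delta\varepsilon}{2A},\qquad M=3\log\frac{2N_\varepsilon}{\delta_\varepsilon}\ge4 .$$
Call the sample *bad* if some $w$ and $s$ satisfy $nG_w(s)>4n\widehat G_w(s+2\varepsilon)+2M$. Given a bad sample, fix such $w,s$ and draw an independent second sample of size $n$. Since $nG_w(s)\ge8$, Chebyshev's inequality shows that with probability at least $1/2$, at least $nG_w(s)/2$ new points have $\langle w,z\rangle\le s$.

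The vector $w$ also belongs to the class $\mathcal H_A$ of the pooled sample. Let $u$ approximate it as in Lemma 5. Let $I$ be the set of pooled points, counted with multiplicity, that have $\langle u,z\rangle\le s+\varepsilon$. The numbers of new and original points in $I$ satisfy
$$I_{\rm new}-2I_{\rm old}\ge\tfrac n2G_w(s)-2n\widehat G_w(s+2\varepsilon)>M .$$

Now pair the two samples and condition on the $n$ unordered pairs. The candidate sets $I$ are sublevel sets of members of $\mathcal C$. They form a fixed family of at most $N_\varepsilon$ sets, while the assignments within pairs are independent and uniform.

For a fixed $I$, each pair contributes a factor $1$, $2/3$ or $\frac12(\frac32+\frac49)$ to $\mathbb E(3/2)^{I_{\rm new}-2I_{\rm old}}$. All three are at most one. Markov's inequality and a union bound give
$$\mathbb P(\text{bad})\le2N_\varepsilon(2/3)^M\le\delta_\varepsilon .$$
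Since $\sum_\varepsilon\delta_\varepsilon\le\delta$, this proves (9).

For (10), write $\mathbb E\ell(\langle w,z\rangle)=\int G_w(s)\psi(s)\,ds$, and let $\widehat{\mathcal L}$ denote the empirical loss. Since $\|w\|\le2A$, the integrand vanishes for $s<-2A$.

On $s\ge-4$, use (9) with $\varepsilon=1$ and $\psi(s)\le e^2\psi(s+2)$. This range contributes at most
$$4e^2\widehat{\mathcal L}+\ell(-4)\,C_2\frac{A\log n+\log(2/\delta)}n .$$
On $-2A\le s<-4$, take the power of two $\varepsilon\in(|s|/8,|s|/4]$, so that $s+2\varepsilon\le s/2$. If nonempty, this range contributes at most
$$4\int_{-\infty}^0\widehat G_w(s/2)\,ds+\frac{C_2}n\int_4^{2A}\Big(\frac{8A\log n}{s}+\log\frac2\delta\Big)ds .$$
The first term equals $\frac8n\sum_i\max\{0,-\langle w,z_i\rangle\}\le8\widehat{\mathcal L}$. The second has the order stated in (10). □

### B.2 The Lower Bound Dynamics

Throughout this subsection, the hypotheses of Theorem 3 hold. Put
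$$r=\frac{9\gamma^2}b,\qquad\lambda=b\eta,\qquad K=\frac{27}b,\qquad\xi=2\log(nT).$$

**The distribution.** Take unit vectors $u,u'\in\mathbb R^2$ with $\langle u,u'\rangle=-1/2$. There are four groups:

| Group $j$ | Label $s_j$ | Direction $u_j$ | Probability $\rho_j$ |
|---|---|---|---|
| 1 | $+1$ | $u$ | $2/3-\rho_3$ |
| 2 | $-1$ | $-u$ | $1/3-\rho_4$ |
| 3 | $+1$ | $u'$ | $(1-b)\eta/(2\cdot10^5\,rn\xi)$ |
| 4 | $-1$ | $-u'$ | $10^4K/(rn)$ |

Let $\mu_j=\sqrt{br/\kappa'(0)}\,u_j$. An input from group $j$ is $(\mu_j,\sqrt{1-\|\mu_j\|^2}\,e_q)$, where $e_q$ is a uniformly random coordinate vector in $\mathbb R^{100n^2}$. A test input is *fresh* if its index $q$ does not occur in the sample. Within each group, this has probability at least $0.99$.

Let $p_j$ be the sample frequency of group $j$. Call the sample *typical* if:

- its indices $q$ are distinct;
- $|p_1+p_3-2/3|\le5/\sqrt n$;
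- $\rho_j/2\le p_j\le2\rho_j$ for $j=3,4$.

**Choice of constants.** Set
$$\epsilon=10^{-5},\qquad\omega=2\cdot10^4K\Lambda,\qquad D=2\omega e^\omega,\qquad\iota=\lambda e^{-\xi}.$$
Choose $c$, depending only on $L$, so small that $r\le10^{-6}/K$, $\|\mu_j\|<1$ and $1-\kappa(\|\mu_j\|^2)\ge(1-b)/2$. By Taylor's theorem we can also require
$$\big|\kappa(\langle\mu_i,\mu_j\rangle)/b-1-r\langle u_i,u_j\rangle\big|\le r/2000 .$$
Choose $C$, depending only on $L$, so large that $\lambda\ge10^5\xi$ and $\rho_4\le\rho_3/80$.

Since $\rho_3\le\Lambda/\xi$, the distribution is well defined for large $n_0$. Chebyshev's inequality and a union bound over index collisions show that the sample is typical with probability at least $0.95$. After enlarging $n_0(L,\Lambda)$, every typical sample satisfies
$$\begin{gathered}p_1,p_2\ge0.3,\qquad p_4\le p_3/20,\qquad p_3+p_4\le\epsilon^2/K,\qquad\lambda p_4\le\omega/2,\\ \xi\ge2D+4,\qquad\iota\le\eta e^{-\xi}\le1/T,\qquad\iota\le\lambda p_4/100 .\end{gathered}\tag{11}$$

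**Reduction to four variables.** Fix a typical sample and write $F_t=\sum_i\alpha_iy_i\kappa(\langle\cdot,x_i\rangle)$. By symmetry, examples in the same group have the same coefficient. Let $a_j$ be $b$ times the total coefficient of group $j$, and let $v_j$ be that group's training margin. In one step of (8), $a_j$ increases by
$$d_j=\lambda p_j\psi(v_j).$$
In particular, $v_j\ge\xi$ implies $d_j\le\iota$.

We have $v_i=\sum_jM_{ij}a_j$, where
$$M_{ij}=\frac{s_is_j\kappa(\langle\mu_i,\mu_j\rangle)}b+\pi_i\mathbb I\{i=j\},\qquad\pi_i=\frac{1-\kappa(\|\mu_i\|^2)}{bnp_i}.$$
A fresh input from group $i$ has margin $v_i-\pi_ia_i$. Since $\pi_i\le1/(bnp_4)\le r/2000$,
$$\big|M_{ij}-s_is_j(1+r\langle u_i,u_j\rangle)\big|\le r/1000.\tag{12}$$

Define $\beta=a_1-a_2+a_3-a_4$, and the nondecreasing quantities $U=r(a_1+a_2)$ and $V=r(a_3+a_4)$. Up to errors of at most $(U+V)/1000$,
$$v_1=\beta+U-\tfrac V2,\quad v_2=-\beta+U-\tfrac V2,\quad v_3=\beta+V-\tfrac U2,\quad v_4=-\beta+V-\tfrac U2.\tag{13}$$
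The same estimates hold for fresh margins.

**Lemma 7 (Oscillation and memorization).** *A typical sample has margin at least $1.4\gamma$ in the feature space of $\kappa$. Under (8):*

*(a) For $1\le t\le t_0:=\lfloor1/(100r)\rfloor$, the fresh margin of group 1 or group 2 is at most $-\lambda/8$.*

*(b) For $n\le t\le T$, the fresh margin of group 3 is at most $-3\xi$.*

*Proof.* **Step 1: margin and total mass.** Consider the predictor with $a_1=\dots=a_4=1$. By (13), its training margins lie in $[0.996r,1.004r]$. Its squared norm is $\sum_ja_jv_j/b\le4.016r/b$. Its normalized margin is therefore at least $0.49\sqrt{br}\ge1.4\gamma$.

Let $w_t$ be the feature-space vector of $F_t$, and let $A_t=\sum_i\alpha_i$. Separability gives $\|w_t\|\ge\gamma A_t$. Expand $\|w_{t+1}\|^2$, use $z\psi(z)\le\xi\psi(z)+\xi e^{-\xi}$ and $\psi\le1$, and sum over time. For $t\le T$ this yields
$$\gamma^2A_t^2\le\|w_t\|^2\le(2\xi+\eta)A_t+2\xi\eta Te^{-\xi}\le2\eta A_t+\eta .$$
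Hence $A_t\le3\eta/\gamma^2$, and
$$U+V=rbA_t\le K\lambda.\tag{14}$$

**Step 2: oscillation.** We claim that for $1\le t\le t_0$, the ratio $\beta/\lambda$ is within $6t/\sqrt n$ of the $t$-th term of the periodic sequence
$$\tfrac16,\ -\tfrac16,\ \tfrac12,\ \tfrac16,\ -\tfrac16,\ \tfrac12,\ \dots$$
At $t=1$ this holds because $\beta/\lambda=p_1+p_3-1/2$.

Suppose it holds at $t\le t_0$. Since $r\sqrt n\ge9$, we have $6t/\sqrt n\le1/50$. Also $U+V\le r\lambda t\le\lambda/100$. By (13), all training and fresh outputs have the sign of $\beta$ and magnitude at least $\lambda/8\ge\xi$. Thus $\beta/\lambda$ changes by $-1/3$ if $\beta>0$ and by $2/3$ if $\beta<0$, with error at most $5/\sqrt n+e^{-\xi}\le6/\sqrt n$. This proves the claim and part (a).

Each step before $t_0$ has $d_1+d_2\ge\lambda/4$. Therefore
$$U\ge\lambda/500\ge200\xi\qquad\text{for }t\ge t_0.\tag{15}$$
For the rest of the proof, assume $T\ge n$.

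**Step 3: local rules.** Write $v=v_3$, $d_+=d_1+d_3$ and $d_-=d_2+d_4$. Suppose $t\ge t_0$ and $V\le0.6U$. Eliminating $\beta$ from (13) gives
$$v_1\ge v+0.49U,\qquad v_2\ge-v+0.49U,\qquad|v_4+v-2V+U|\le0.01U.\tag{16}$$
Thus $d_1\le\iota$ if $v\ge-U/4$, and $d_2\le\iota$ if $v\le U/4$. By (12), the one-step change of each of $v_1,v_3,-v_2,-v_4$ lies in
$$[\,0.9d_+-1.1d_-,\ 1.1d_+-0.9d_-\,].\tag{17}$$
Three rules follow.

**(R1)** *If $v\le0$, then $v$ and $v_1$ increase by at least $(d_++d_-)/5\ge\lambda p_4/10$.* Indeed, $d_3\ge10\lambda p_4$ and $d_-\le1.01\lambda p_4$.

**(R2)** *If $v\ge\xi$ and $V\le0.4U$, then $v$ decreases and $v_2$ increases, each by at least $(d_++d_-)/5\ge\lambda p_4/10$.* Indeed, $d_+\le2\iota$, while (16) gives $v_4\le0$ and hence $d_4\ge\lambda p_4/2$.

**(R3)** *If $v\le U/4$, then the change in $v$ is at least $0.9d_3-\omega$. If in addition $v\ge0$ or $d_3\le D$, then the next value $d_3'$ is at most $D$.* The first assertion follows from (17). For the second, there are three cases:

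- If $v\ge0$, then $\lambda p_3e^{-v}\le2d_3$, so $d_3'\le2d_3e^{-0.9d_3+\omega}\le D$.
- If $d_3\le2\omega$, then $d_3'\le e^\omega d_3\le D$.
- If $2\omega<d_3\le D$, then $v$ increases, so $d_3'\le d_3$.

**Step 4: the oscillation ends.** By (14), some time $t_1\in[t_0,2K/(\epsilon r)]$ has $d_1+d_2\le\epsilon\lambda$. This interval lies in $[0,n/2]$ for large $n_0$, because $1/r\le\sqrt n$. At time $t_1$ we have $v_1,v_2\ge0$, so (13) and (14) give $|v|\le3K\lambda$. Moreover,
$$V\le r\lambda t_1(p_3+p_4)\le2\epsilon\lambda\le U/100 .$$
Starting at $t_1$, follow three consecutive stretches, each possibly empty. We check afterwards that $V\le U/10$ throughout, so the rules apply.

(i) While $v<0$, rule (R1) makes $v$ increase and $d_1$ decrease. Each increment of $v$ is thus at most $3\epsilon\lambda$.

(ii) If now $0\le v\le\xi$, take one step. By (R3) and (17), it ends with $d_3\le D$ and $-\omega\le v\le\xi+3\epsilon\lambda\le U/4$.

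(iii) While $v>\xi$, rule (R2) makes both $v$ and $d_2$ decrease. At the start of this stretch $d_2\le\epsilon\lambda$, since either $t=t_1$ or $v\le U/4$. Each decrement of $v$ is thus at most $3\epsilon\lambda$. The last step therefore starts in $[0,U/4]$, and (R3) applies to it.

In each of (i) and (iii), $v$ travels at most $4K\lambda$. By (R1) and (R2), every partial sum of $d_++d_-$ over the three stretches is at most $41K\lambda$. Hence $V$ grows by at most $41Kr\lambda\le U/20$, which verifies $V\le U/10$ inductively. The stretches end at a time $t_2\le t_1+80K/p_4+1$ at which
$$-\omega\le v\le\xi,\qquad d_3\le D,\qquad V\le U/10 .$$

**Step 5: the training margin stays small.** We show by induction that for $t_2\le t\le T$,
$$-\omega\le v\le2\xi,\qquad d_3\le D,\qquad V\le0.6U.\tag{18}$$
Assume (18) through time $t<T$. Then $d_1,d_2\le\iota$ on $[t_2,t]$. Through time $t+1$, $U$ therefore stays within $1$ of its value $U_*$ at $t_2$.

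Rules (R1) and (R3) give $v\ge-\omega$ and $d_3\le D$ at time $t+1$. A step from $v\le\xi$ raises $v$ by at most $1.1(D+1)$. A step from $v>\xi$ raises it by at most $2.2\iota\le2.2/T$. Hence $v\le\xi+1.1D+4\le2\xi$ at time $t+1$.

Over any interval of these steps, $v$ changes by at most $3\xi$. Summing (17) over such an interval gives
$$\sum d_3\le2\sum d_4+5\xi,\qquad\sum d_4\le2\sum d_3+5\xi.\tag{19}$$
The step on which $V$ first reaches $0.55U_*$, if there is one, adds at most $r(D+\omega)\le r\xi$ to $V$. After that step, (16) gives $v_4\ge\xi$, so $d_4\le\iota$. By (19), all later steps add at most $r(3+5\xi)$ in total. Thus $V\le0.55U_*+9r\xi\le0.6U$, which closes the induction.

**Step 6: group 3 is memorized.** While $t\ge t_2$ and $V\le0.4U_*$, (16) and (18) give $v_4<0$. So $V$ grows by at least $r\lambda p_4/2$ per step. By (14), it exceeds $0.4U_*$ no later than time
$$t_1+\frac{80K}{p_4}+\frac{2K}{rp_4}+2\le n,$$
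where we used $t_1\le n/2$ and $p_4\ge5000K/(rn)$.

For $n\le t\le T$, the sum of $d_3+d_4$ since $t_2$ is therefore at least $0.3U_*/r$. By (19) and (15),
$$a_3\ge\frac{U_*}{20r}\ge\frac{\lambda}{10^4r}.$$
Consequently,
$$\pi_3a_3\ge\frac{1-b}{4bn\rho_3}\cdot\frac{b\eta}{10^4r}=5\xi .$$
The fresh margin of group 3 is $v-\pi_3a_3\le2\xi-5\xi$, which proves (b). □

## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Condition on $W(0)$ and set
$$z=\tfrac12\,y\,\nabla f_{W(0)}(x)\,\mathbb I\{x\text{ regular}\}.$$
The corresponding training vectors $z_i$ are i.i.d. and have norm at most one. Apply Lemma 6 with parameters $4A$ and $\delta/2$, and intersect its event with that of Lemma 3.

Let $W$ have mass at most $A$, and put $w=2(W-W(0))$. Replace each gradient in Definition 1 by its value at initialization. By (7),
$$w=\sum_q4\alpha_qy_{i_q}z_{i_q}+v,\qquad\|v\|^2\le\Big(\frac A{4R}\Big)^2\le A .$$
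Hence $w\in\mathcal H_{4A}(z_1,\dots,z_n)$.

On regular inputs, (7) gives $|yf_W(x)-\langle w,z\rangle|\le1$, so the two logistic losses differ by a factor of at most $e$. Irregular inputs contribute at most $1/n$ to both $\mathcal L(W)$ and $\operatorname{err}(W)$. Thus (10) implies (3).

For (4), apply (9) with $s=\varepsilon=1$ and use
$$\operatorname{err}(W)\le G_w(1)+\frac1n,\qquad\widehat G_w(3)\le\frac1n\sum_i\mathbb I\{y_if_W(x_i)\le4\}\le\frac{\mathcal P_S(W)}{\psi(4)}.\qquad\square$$

### C.2 Proof of Theorem 2

Use Lemma 2 and Theorem 1, each with failure probability $\delta/2$. By (1) and Lemma 2, every iterate lies in $\mathcal B_R$ and has mass at most $A=2R/\gamma$. Since $R\ge\sqrt2/\gamma$, we have $1\le A\le2R^2$. Thus (3) and (4) hold at all iterates.

For the first conclusion, average (3) and use the average loss bound of Lemma 2 with $R=\widetilde{\mathcal O}((1+\eta)/\gamma)$. For the second, apply (3) at $W(T)$ and use $\mathcal L_S(W(T))\le(\log2)/n$. □

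### C.3 Proof of Theorem 3 and Corollary 1

Take the distribution of Appendix B.2. It has finite support, so there are finitely many typical samples. Apply Lemma 4 to each of them. For all sufficiently large $m$, conditionally on any typical sample, two statements hold with probability at least $0.99$:

- All network outputs on the support are within $1$ of $F_t$ for $t\le T$.
- The separating combination from Step 1 of Lemma 7, formed from the finite-width initial gradients, has normalized margin at least $\gamma$.

The joint event has probability at least $0.9$, and Assumption 2 holds on it.

By Lemma 7(b), at each time $n\le t\le T$ the network has margin at most $-2\xi$ on a set of probability at least $0.99\rho_3$. Since $\rho_3$ is a depth-dependent constant times $\eta/(\gamma^2n\xi)$, both late-iterate bounds follow.

By Lemma 7(a), $\mathcal L(W(t))\ge\lambda/40$ for $1\le t\le t_0$. Here $t_0\asymp b/\gamma^2$ and $t_0<T$. The average risk is therefore at least a constant times $\eta/(\gamma^2T)$. This suffices when $T\le2n$. When $T>2n$, at least half of the iterates also satisfy the late-iterate bound. Decreasing $c$ if necessary proves the theorem.

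For Corollary 1, both learning rate choices satisfy $C\log(nT)\le\eta\le\Lambda\gamma^2n$ for a fixed $\Lambda$ and large $n$. Apply Theorems 2 and 3, noting that $c$ does not depend on $\Lambda$. □

### C.4 Proof of Theorem 4

Write $R=R_{\rm w}$ and $E=1/(8R)\le\gamma/8$. Work on the event constructed in Appendix C.1 with $A=R^2$, on which all training inputs are regular. Let $\mathcal L_t$, $\mathcal P_t$ and $g_t$ denote $\mathcal L_S$, $\mathcal P_S$ and $\nabla\mathcal L_S$ at $W(t)$. The estimates below adapt the comparator and descent arguments of Anonymous (2027).

If $W(t)\in\mathcal B_R$, then (7) and Assumption 2 give
$$\gamma\mathcal P_t/2\le\|g_t\|\le2\mathcal P_t\le2\mathcal L_t .$$
The point $\overline W=W(0)+\theta W_*$ has training margins at least $\theta\gamma/2$, so $\mathcal L_S(\overline W)\le1/(2\eta T)$. Convexity of $\ell$ and (7) give
$$\langle g_t,\overline W-W(t)\rangle\le\mathcal L_S(\overline W)-\mathcal L_t+2RE\,\mathcal P_t\le\mathcal L_S(\overline W)-\tfrac34\mathcal L_t .$$
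By (6), $\eta_t\|g_t\|^2\le\mathcal L_t/8$. Therefore
$$\|W(t+1)-\overline W\|^2\le\|W(t)-\overline W\|^2+\frac1T-\eta_t\mathcal L_t .$$
By induction, all iterates lie within $\theta+\sqrt{\theta^2+1}\le R$ of $W(0)$, and
$$\sum_{t<T}\eta_t\mathcal L_t\le\theta^2+1\le R^2.\tag{20}$$

In one step, each training margin changes by at most $2\eta_t\|g_t\|\le1/8$. Taylor's theorem, $\ell''\le\psi$ and (7) then give
$$\mathcal L_{t+1}\le\mathcal L_t-\eta_t\|g_t\|^2+E\mathcal P_t\eta_t\|g_t\|+4\mathcal P_t\eta_t^2\|g_t\|^2\le\mathcal L_t-\tfrac58\eta_t\|g_t\|^2 .$$
So $\mathcal L_t$ is nonincreasing and $\eta_t$ is nondecreasing.

Every step with $\eta_t<\eta$ contributes $1/32$ to (20), so there are at most $32R^2\le T/2$ such steps. The remaining steps give $\eta\mathcal L_TT/2\le R^2$. Finally, (20) and $\mathcal P_t\le\mathcal L_t$ show that $W(T)$ has mass at most $R^2$. Inequality (3) gives the population risk bound. □
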